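\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\mms}{\boldsymbol{\mu}}

\title{Exact Maximin Share Allocations for Factored Goods\\
and for Many Agents with Bounded Integer Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when $n$ agents with additive valuations can all receive their full maximin shares. Amanatidis, Markakis, Nikzad and Saberi proved that this is possible if all item values lie in $\{0,1,2\}$. This set is both a divisibility chain and a range of integers, and we extend their theorem in both directions.
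First, we show that for any number of agents, a maximin share allocation of goods exists and can be computed in polynomial time if the valuations are \emph{factored}, i.e., the nonzero values of each agent form a divisibility chain. This answers, for goods, a question of Ebadian, Peters and Shah.
Second, we show that if each agent uses at most $d$ distinct integer values from $[-k,k]$, then a maximin share allocation exists once $n\ge(2k)^{Cd}$, for an absolute constant $C$. The number of items and the size of the shares are unrestricted, and goods may be mixed with chores. This bound is optimal up to the value of $C$ when $k$ is large and $9\le d\le k^{0.9}$.
Finally, we show that there is no analogue for real values with a vanishing additive error: for every $n\ge30$ there is an instance where some agent must fall short of her share by a constant fraction of the largest item value.
\end{abstract}

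\section{Introduction}

The maximin share of an agent, proposed by \citet{Budish11}, is the largest value $\mu$ for which she can split the items into $n$ bundles worth at least $\mu$ each. It is among the weakest claims that one of $n$ equally entitled agents can make. Even so, with three additive agents it may be impossible to honor all such claims together \citep{PW14}. The known counterexamples rely on carefully tuned numbers, and none arose in the experiments of \citet{BL16}. It is therefore natural to ask which properties of the numbers rule out counterexamples.

An early answer was given by \citet{AMNS17}. Alongside their approximation algorithms, they proved that a maximin share allocation exists whenever all values are in $\{0,1,2\}$, by running a round-robin procedure in which some rounds are reversed. There are two candidate explanations for this theorem. One is \emph{divisibility}: each nonzero value divides the next. The other is \emph{coarseness}: the values are small integers. As far as we know, neither was known to suffice in general. For goods, existence was open for the values $\{0,1,2,4,8\}$, and it was open for the values $\{0,1,\dots,5\}$ even with arbitrarily many agents.

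Approximation results do not settle these questions, although the best multiplicative guarantee is now known to tend to $1$ as $n$ grows \citep{FG26a,LLTWZ26}. With integer values, a $(1-\varepsilon)$-approximation is guaranteed to be exact only for shares below $1/\varepsilon$, whereas the shares grow with the number of items.\bigskip

\noindent{\bf Contribution:} We show that divisibility suffices for any number of agents, and that coarseness suffices when there are many agents.

In Section~\ref{sec:factored} we give a polynomial time algorithm that finds a maximin share allocation of goods when all valuations are factored. Each agent may have her own divisibility chain, of any length. The question was raised by \citet{EPS22}. The algorithm is a variant of round-robin in which each good goes to the agent who offers to wait the longest before competing again. The guarantee is individual: an agent with a factored valuation secures her share whatever the others offer.

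In Section~\ref{sec:integer} we consider integer values in $[-k,k]$, with at most $d$ distinct values per agent. We prove that a maximin share allocation exists, and can be found in expected polynomial time, whenever $n\ge(2k)^{Cd}$. There is no restriction on the number of items or on the signs of the values. In particular, $\{0,1,2\}$ can be replaced by $\{-k,\dots,k\}$ for some $k=\Omega(\log n/\log\log n)$. By an example of \citet{FG26b}, this is optimal up to the factor $\log\log n$. It also follows that, with no assumption on $n$, deciding whether a maximin share allocation exists and finding one is fixed-parameter tractable in $k$, by a zero-error randomized algorithm.

Section~\ref{sec:negative} contains two negative results, both for goods. For $d\ge9$ and $k\ge512d$, we give counterexamples with $(k/d)^{\Omega(d)}$ agents. Hence, for large $k$ and $9\le d\le k^{0.9}$, the number of agents beyond which existence is guaranteed is $k^{\Theta(d)}$. We then revisit the additive guarantee of \citet{AMNS17}, by which round-robin gives each agent her share minus $v_{\max}$, the largest item value. One might hope to explain Section~\ref{sec:integer} by improving this error to $o(v_{\max})$ as $n$ grows. We prove that this is impossible: their guarantee is optimal up to a constant factor for every $n\ge30$.\bigskip

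\noindent{\bf Related Work:} Exact existence for every $n$ is known for values in $\{0,1\}$ \citep{BL16} and in $\{0,1,2\}$ \citep{AMNS17}, for weakly lexicographic and for two-valued factored valuations \citep{EPS22}, and for any two values per agent \citep{Feige22,Zhang26}. \citet{Teh26} covers the sets $\{0,1,a,a+1\}$, $\{0,1,2,2a\}$ and $\{0,1,2,3,4\}$, with weakly lexicographic classes allowed above them. For factored \emph{chores}, \citet{GHS25} proved existence through a bin packing algorithm. In Section~\ref{sec:factored} we build on two ideas of \citet{EPS22}: the greedy partition is optimal for a factored valuation, and, in the two-valued case, agents can be compared by how long a bundle stays idle in that partition.

For general additive goods, a $7/9$ fraction of the share can be guaranteed \citep{HZ25}, and more than $20/21$ cannot \citep{EG26b}. The work closest to Section~\ref{sec:integer} concerns large $n$. \citet{FG26a} prove exact existence for many agents when the integer values \emph{and the sizes of the maximin bundles} are bounded. A recent preprint \citep{EGMMS26} obtains exact shares, for goods or for chores, when the values are integers and the shares are at most $c\log n$ in absolute value. Our theorem removes the bound on the shares, though its range of values is smaller than that of the latter result by a factor $\log\log n$. When goods and chores are mixed, no positive multiplicative guarantee is possible in general \citep{KMT21}.

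The plan of Section~\ref{sec:integer} owes much to this line of work. Serving almost all agents through requests for prefixes of the common ranking is an idea of \citet{EG26a} and \citet{FG26a}. The latter also introduced the splitting of two partitions into small matching blocks, and the use of a large group of similar agents to absorb leftover bundles appears in both \citet{FG26a} and \citet{LLTWZ26}. What is new here is the treatment of arbitrarily large bundles with values of both signs (Lemmas~\ref{lem:balanced} and~\ref{lem:dichotomy}), and the construction of the absorbing groups in Lemma~\ref{lem:popular}, which leads to an exponent linear in $d$.

\section{Definitions and Notation}
\label{sec:defs}

We write $[t]=\{1,\dots,t\}$. Intervals of items, such as $(a,b]$, consist of integers. There is a set $N=[n]$ of agents and a set $M=[m]$ of items. Agent $i$ has a value $v_i(g)\in\mathbb R$ for each item $g$, and $v_i(S)=\sum_{g\in S}v_i(g)$. When all values are nonnegative we call the items \emph{goods}. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of all the items into possibly empty bundles.

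\begin{definition}
For $S\subseteq M$, let
\[\mms_i(n,S)=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),\]
where the maximum is over the partitions of $S$ into $n$ bundles. The maximin share of agent $i$ is $\mms_i=\mms_i(n,M)$, and a partition attaining it is a maximin partition. Agent $i$ \emph{accepts} a bundle $B$ if $v_i(B)\ge\mms_i$. A maximin share (MMS) allocation is one where every agent accepts her own bundle.
\end{definition}

We call an agent \emph{unsatisfied} if she does not accept her bundle. By averaging, $\mms_i\le v_i(M)/n$. For goods we also use the monotonicity property $\mms_i(n-1,M\setminus\{g\})\ge\mms_i(n,M)$, valid for $n\ge2$ and every $g\in M$ \citep{BL16,AMNS17}.

An instance is \emph{ordered} if $v_i(1)\ge\dots\ge v_i(m)$ for all $i$. As observed by \citet{BL16}, it suffices to prove existence for the ordered instance obtained by sorting each agent's values. Indeed, given an allocation for that instance, let the owner of item $t$ pick her best remaining original item, for $t=1,\dots,m$. Her pick is worth at least her $t$-th largest value, and sorting does not change the shares. This argument is valid for values of any sign, and both of our existence proofs assume an ordered instance.

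\begin{definition}
A nonnegative valuation is \emph{factored} if, for any two of its nonzero item values, the larger is an integer multiple of the smaller. It is \emph{flush} if, after sorting the goods by nonincreasing value, the following holds: for every good $g$ and every $S\subseteq(g,m]$ with $v(S)\ge v(g)$, some (possibly empty) initial segment of $S$ is worth exactly $v(g)$.
\end{definition}

Every factored valuation is flush. To see this, let $v(g)>0$, take the shortest initial segment of $S$ worth at least $v(g)$, and let $h$ be its last good. Both $v(g)$ and the value of the segment are multiples of $v(h)$, and they differ by less than $v(h)$. Flushness is also preserved when we add a new top class of equal goods, each worth at least the total of all smaller goods. In particular, weakly lexicographic valuations are flush.

\section{A Polynomial Time Algorithm for Factored Goods}
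\label{sec:factored}

In this section we prove the following theorem.

\begin{theorem}\label{thm:factored}
For any number of agents and goods, if every agent has a flush valuation, then an MMS allocation exists and can be computed in polynomial time. In particular, this holds for factored valuations.
\end{theorem}

\noindent{\bf Algorithm Outline:} The goods are allocated in order, good $t$ at time $t$. Every agent $i$ has a \emph{return time} $T_i\in[m+1]$, and she is \emph{active} at time $t$ if $T_i\le t$. Each active agent bids the time until which she is willing to wait in exchange for the current good, and the latest bid wins. We will show that an agent can always find a bid for which winning and losing are both harmless.\medskip

\begin{algorithm}[H]
\DontPrintSemicolon
Set $A_i=\emptyset$ and $T_i=1$ for each $i\in N$.\;
\For{$t=1$ \KwTo $m$}{
 \eIf{no agent is active}{
  Give good $t$ to an arbitrary agent.\;
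 }{
  Every active agent $i$ submits a bid $\tau_i\in(t,m+1]$.\;
  Choose an agent $i$ with the largest bid, add $t$ to $A_i$, and set $T_i=\tau_i$.\;
 }
}
\Return $(A_1,\dots,A_n)$\;
\caption{Waiting Round-Robin}\label{alg:wait}
\end{algorithm}\medskip

The bids are based on a simulation. Fix a valuation $v$, a vector $T\in[m+1]^n$, and a starting time $s\in[m+1]$ with $s\ge\min_jT_j$. The simulation has one bin per agent. Initially, the bins $j$ with $T_j\le s$ are open and have load $0$. For $u=s,\dots,m$, we perform two steps:
\begin{enumerate}
\item Add $v(u)$ to an open bin of minimum load.
\item Open every bin $j$ with $T_j=u+1$, setting its load to the current minimum load of an open bin.
\end{enumerate}
The state \emph{at time $u$} is the state just before good $u$ is placed, and time $m+1$ is the end. The multiset of loads does not depend on how ties are broken. The \emph{forecast} $F_v(s,T)$ is the minimum load at the end. Note that $F_v(m+1,T)=0$.

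At time $t$, an active agent $i$ runs the simulation for $v_i$ and the current vector $T$, starting from $t$. Her bid $\tau_i$ is the first time after $t$ at which the minimum load is at least $v_i(t)$. If there is no such time, she bids $m+1$.

\begin{example}
Let $v_1=(4,2,2,1,1)$ and $v_2=(3,1,1,1,1)$, so that $\mms_1=5$ and $\mms_2=3$. Neither agent accepts $\{2,4\}$, so allocating the goods alternately fails. In Algorithm~\ref{alg:wait}, the bids for good $1$ are $\tau_1=4$ and $\tau_2=5$. Agent $2$ wins this good, and agent $1$ collects goods $2,3,4$ while agent $2$ waits. Both get their shares.\qed
\end{example}

The analysis rests on three lemmas. The first says that later returns never hurt.

\begin{lemma}\label{lem:delay}
If $T\le T'$ coordinatewise and $s\ge\min_jT'_j$, then $F_v(s,T)\le F_v(s,T')$.
\end{lemma}
\begin{proof}
It suffices to raise a single coordinate from $T_j=u$ to $T'_j=u+1$. If $u<s$, nothing changes. Otherwise some bin other than $j$ is open from the start. At time $u$, the open bins other than $j$ have the same loads in both runs; let $\lambda$ be their minimum.

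In the first run, bin $j$ also has load $\lambda$, and we may give it good $u$. In the second run, good $u$ goes to another bin of load $\lambda$, and then bin $j$ opens with some load $\lambda'\ge\lambda$. Any further bins opening at time $u+1$ get load $\lambda$ in the first run and $\lambda'$ in the second. So, at time $u+1$, the sorted load vector of the second run dominates that of the first. Both steps of the simulation preserve this domination.
\end{proof}

We write $T^{i\to\tau}$ for the vector $T$ with its $i$-th coordinate replaced by $\tau$.

\begin{lemma}\label{lem:bid}
Let agent $i$ be active at time $t$, with a flush valuation $v$ and bid $\tau$, and let $w=v(t)$. Then no load in her simulation exceeds $w$ up to and including time $\tau$. Moreover:
\begin{itemize}
\item[(i)] $F_v(t,T)\le w+F_v(\tau,T^{i\to\tau})$.
\item[(ii)] If some other agent is active, then $F_v(t,T)=F_v(t+1,T^{i\to\tau})$.
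\end{itemize}
\end{lemma}
\begin{proof}
We may assume that good $t$ is placed in bin $i$. Attach to every bin the set of goods that make up its load, where a newly opened bin inherits the set of a least loaded bin. A good $u$ with $t<u<\tau$ goes to a bin of load less than $w$, whose set $S$ therefore lies in $(t,u)$. All proper initial segments of $S\cup\{u\}$ are worth less than $w$, so flushness gives $v(S\cup\{u\})\le w$. This proves the first assertion.

If the minimum load reaches $w$, then all open bins have load exactly $w$ at time $\tau$. The rest of the run is the simulation for $(\tau,T^{i\to\tau})$ with all loads raised by $w$, and (i) holds with equality. If it never reaches $w$, then $F_v(t,T)<w$ and (i) holds again.

For (ii), some bin other than $i$ is open from the start. Up to time $\tau$, the minimum load is attained by such a bin, and bin $i$ receives nothing after good $t$. Hence the other bins evolve exactly as in the simulation for $(t+1,T^{i\to\tau})$. If the minimum reaches $w$, then bin $i$ opens in that simulation with load $w$, and the two runs coincide from time $\tau$ on. Otherwise $\tau=m+1$, and the two runs end with the same minimum.
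\end{proof}

For factored valuations, the next lemma is known \citep{EPS22}.

\begin{lemma}\label{lem:greedy}
If $v_i$ is flush, then $F_{v_i}(1,(1,\dots,1))=\mms_i$.
\end{lemma}
\begin{proof}
We omit the index $i$ and write $F$ for the left-hand side. All bins are open from the start, so the simulation builds a partition of $M$ and $F\le\mms$. We prove the converse by induction on $m$, for all $n$, noting that a suffix of a flush valuation is flush. We may assume that $m\ge1$, $n\ge2$ and $w=v(1)>0$.

If the minimum load never reaches $w$, then the bin with good $1$ receives nothing else. By induction and monotonicity, $F=\mms(n-1,M\setminus\{1\})\ge\mms$.

Otherwise, let $\tau$ be the first time it reaches $w$. By Lemma~\ref{lem:bid}, all loads equal $w$ at that time. So $v([\tau-1])=nw$, $v(\tau-1)>0$, and by induction $F=w+\mms(n,[\tau,m])$. In particular $\mms\ge w$. Every bundle of a maximin partition therefore has a subset worth exactly $w$, which we call its \emph{head}: take $\{1\}$ for the bundle with good $1$, and use flushness for the others. Choose the maximin partition and the heads so that the union of the heads contains the longest possible initial segment of $M$.

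Suppose that this union misses a good of $[\tau-1]$, and let $g>1$ be the first one. The heads are worth $nw>v([g-1])$ in total, so some head $X$ contains a good of positive value after $g$. Then $X^-=X\cap[g-1]$ is worth less than $w$, and it does not contain good $1$. Flushness applied to good $1$ and $X^-\cup\{g\}$ gives $v(X^-)+v(g)\le w$, that is, $v(X\setminus X^-)\ge v(g)$. By flushness again, some $Y\subseteq X\setminus X^-$ is worth exactly $v(g)$. Exchanging $Y$ and $g$ preserves the values of all bundles and heads, and puts all of $[g]$ into heads. This contradicts our choice.

So the heads cover $[\tau-1]$. Deleting them leaves $n$ disjoint subsets of $[\tau,m]$, each worth at least $\mms-w$. Hence $F\ge\mms$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factored}]
Fix an agent $i$. We claim that at every time $t\in[m+1]$ of Algorithm~\ref{alg:wait},
\begin{equation}\label{eq:invariant}
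v_i(A_i)+F_{v_i}\big(\max\{t,T_i\},\,T\big)\ \ge\ \mms_i .
\end{equation}
For $t=1$ this is Lemma~\ref{lem:greedy}. Consider the step from $t$ to $t+1$. If $i$ is not active, then the starting time $T_i$ in \eqref{eq:invariant} stays the same and $T$ can only increase, so Lemma~\ref{lem:delay} applies. If $i$ is active and wins, then Lemma~\ref{lem:bid}(i) applies. If she is active and loses to agent $j$, then $\tau_j\ge\tau_i$ and
\[F_{v_i}(t,T)=F_{v_i}(t+1,T^{i\to\tau_i})=F_{v_i}(t+1,T^{j\to\tau_i})\le F_{v_i}(t+1,T^{j\to\tau_j}).\]
The first equality is Lemma~\ref{lem:bid}(ii). The second holds because $T_i,T_j\le t$, so the two simulations differ only in the names of two bins. The inequality is Lemma~\ref{lem:delay}.

At $t=m+1$, inequality \eqref{eq:invariant} says that $v_i(A_i)\ge\mms_i$. The algorithm runs at most $nm$ simulations, each in polynomial time.
\end{proof}

The proof for agent $i$ uses nothing about how the other agents choose their bids. Thus a flush agent receives her share even if the others have arbitrary additive valuations.

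\section{Values in $\{-k,\dots,k\}$}
\label{sec:integer}

We now drop divisibility and allow values of both signs.

\begin{theorem}\label{thm:integer}
There is an absolute constant $C$ such that the following holds for all integers $k,d\ge1$. Suppose that all item values are integers in $[-k,k]$, that each agent uses at most $d$ distinct values, and that $n\ge(2k)^{Cd}$. Then, for any number of items, an MMS allocation exists and can be found in expected time polynomial in $n$ and $m$.
\end{theorem}

We may assume that $m\ge1$ and $d\le2k+1$. We repeatedly use the following estimate. For any fixed constant $c$, if $C$ is large enough, then
\begin{equation}\label{eq:small}
(2k\ln n)^{cd}\le n^{0.01}.
\end{equation}
Indeed, $x=(\ln n)/d$ is at least $C\ln 2k$, and $d\le(2k)^2$. Hence $\ln(2k\ln n)\le3x/C+\ln x$, which is at most $x/(100c)$ for large $C$. Since $n\ge2^C$, we may also assume that $n$ exceeds any absolute constant.

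In an ordered instance, the items to which an agent gives one particular value form an interval, which we call a \emph{class} of that agent. Her \emph{breakpoints} are the items $t<m$ with $v_i(t)>v_i(t+1)$. For a set $B\subseteq M$ and an integer $t$, let $B(t)=|\{g\in B:g\le t\}|$.

\begin{definition}
A set $B$ is \emph{$h$-balanced on} $X\subseteq[0,m]$ if $|B(t)-t/n|\le h$ for all $t\in X$. It is \emph{$h$-balanced} if this holds for $X=[0,m]$. A partition has either property if all of its bundles do.
\end{definition}

Summation by parts gives
\begin{equation}\label{eq:parts}
v_i(B)=v_i(m)B(m)+\sum_{t=1}^{m-1}\big(v_i(t)-v_i(t+1)\big)B(t).
\end{equation}
The absolute values of the coefficients add up to at most $3k$. So, if $B$ is $h$-balanced on $m$ and on the breakpoints of $i$, then
\begin{equation}\label{eq:value}
|v_i(B)-v_i(M)/n|\le3kh .
\end{equation}
Throughout this section, $H=2kd$, and a \emph{group} is a set of at least $n^{0.9}$ agents. Groups may overlap.\medskip

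\noindent{\bf Algorithm Outline:} We first select a few groups. We then compute a balanced allocation that satisfies almost all agents, and in which every agent accepts many of the bundles held by each group. Next, we modify a small number of bundles, so that every bundle rejected by its owner is accepted by an entire group. Finally, each unsatisfied agent trades bundles with a member of the relevant group. The next two lemmas make this precise.

\begin{lemma}\label{lem:almost}
Suppose we are given at most $d$ groups, and a set $X\subseteq[0,m]$ of at most $n^2$ positions that contains $m$ and the breakpoints of all agents. Then we can find, in expected polynomial time, an allocation $A$ such that:
\begin{itemize}
\item[(i)] $A$ is $(H+2)$-balanced on $X$.
\item[(ii)] At most $n^{0.6}$ agents are unsatisfied.
\item[(iii)] For every agent $i$ and every given group, at least $n^{0.8}$ members of the group hold a bundle that $i$ accepts.
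\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:repair}
We can find, in polynomial time, at most $d$ groups and a set $X$ as in Lemma~\ref{lem:almost} with the following property. Any allocation that satisfies (i) and (ii) can be modified, in polynomial time and in at most $n^{0.7}$ bundles, so that every bundle is accepted by its owner or by all members of one of the groups.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Take the groups and the set $X$ from Lemma~\ref{lem:repair}. Compute $A$ by Lemma~\ref{lem:almost}, and let $A'$ be the modified allocation. Let $Z$ consist of the agents who are unsatisfied in $A$ or whose bundle was modified. Then $|Z|\le2n^{0.7}$, and all agents outside $Z$ are satisfied.

For each agent $i$ who is unsatisfied in $A'$, some group accepts $A'_i$. Choose a member $l\notin Z$ of that group such that $i$ accepts $A_l=A'_l$. By (iii), and since $n^{0.8}\ge2|Z|$, these partners can be chosen distinct. Exchanging the bundles within each pair satisfies everyone.
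\end{proof}

\begin{corollary}\label{cor:scale}
There is a constant $c>0$ such that, for all large $n$, an MMS allocation exists whenever all values are integers of absolute value at most $c\log n/\log\log n$. Moreover, for arbitrary $n$ and integer values in $[-k,k]$, one can find an MMS allocation, or correctly report that none exists, in expected time $f(k)\cdot\mathrm{poly}(n,m)$, for some function $f$.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:integer} with $d=2k+1$. For the second, it remains to treat the case $n<(2k)^{C(2k+1)}$. The items of the original instance then fall into at most $(2k+1)^n$ types, according to their value vectors. Computing the shares and finding an allocation are integer programs whose number of variables is bounded in terms of $k$. They can be solved by the algorithm of \citet{Lenstra83}.
\end{proof}

In the rest of the section we prove the two lemmas. We need two classical results.

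\begin{theorem}[\normalfont\citep{Hoeffding63}]\label{thm:hoeffding}
Let $S$ be a sum of at most $n$ independent random variables, each confined to a real interval of length $h$. Then $\Pr(|S-\mathrm E[S]|\ge\Delta)\le2\exp(-2\Delta^2/(nh^2))$.
\end{theorem}

\begin{theorem}[\normalfont Steinitz lemma, \citep{GS80}]\label{thm:steinitz}
Vectors in $\mathbb R^D$ that have $\ell_\infty$-norm at most $h$ and sum to zero can be ordered so that all partial sums have $\ell_\infty$-norm at most $Dh$.
\end{theorem}

For rational vectors, the standard proof of Theorem~\ref{thm:steinitz} finds the order in polynomial time by linear programming. We use this theorem in the manner of \citet{EW20}, who also present that proof.

\subsection{Satisfying Almost All Agents}

Maximin bundles can be arbitrarily large, but they can be kept close to the average bundle.

\begin{lemma}\label{lem:balanced}
Every agent has an $H$-balanced maximin partition, and it can be found in polynomial time.
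\end{lemma}
\begin{proof}
Fix an agent with valuation $v$. Let $c(B)$ be the vector that counts the items of $B$ in each of her classes, and extend $v$ linearly to such vectors. Take a maximin partition that minimizes $\sum_B\|c(B)\|_2^2$. Let $B,B'$ be two of its bundles with $v(B)\ge v(B')$, and let $z=c(B)-c(B')$. We claim that $\|z\|_\infty\le2k$.

Write $z$ as a sum of signed unit vectors without cancellation. Each term has an integer value in $[-k,k]$. We first split the terms into pieces, each having nonnegative value and at most $2k$ terms. For this it suffices to show that, among more than $2k$ terms of total value $s\ge0$, there is a nonempty piece with at most $2k$ terms and value in $[0,s]$.

If $s\ge k$, a single positive term will do. Otherwise, order the terms by taking a positive term whenever the partial sum is at most $0$, and a nonpositive term whenever it is positive. Once one kind runs out, the partial sums move monotonically to $s$. All partial sums lie in $[-k+1,k]$, so two of the first $2k+1$, counting the empty sum, coincide. The terms between them form a piece of value $0$.

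Now suppose that $|z_j|>2k$ for some class $j$, and let $y$ be the sum of a piece with $y_j\ne0$. Then $0\le v(y)\le v(z)$ and $0<|y_j|<|z_j|$. Redistribute $B\cup B'$ into two bundles with count vectors $c(B)-y$ and $c(B')+y$. These vectors are nonnegative, and both bundles are worth at least $v(B')$. The sum of squares drops by $2\langle y,z-y\rangle>0$, a contradiction. This proves the claim.

Keeping the counts fixed, deal the items of each class to the bundles in cyclic order, skipping a bundle once it has its count. In any initial segment of a class, the counts of two bundles then differ by at most $2k$. Hence $|B(t)-B'(t)|\le2kd$ for all $B,B',t$, and the partition is $H$-balanced.

To compute the counts, apply Theorem~\ref{thm:steinitz} to the vectors $c(B)-c(M)/n$. It shows that the bundles can be ordered so that, for each $r$, the first $r$ count vectors add up to within $2kd$ of $r\,c(M)/n$ in every coordinate. There are at most $(4kd+1)^d\le n$ such sums for each $r$. Dynamic programming over these sums finds an optimal sequence of count vectors. A second pass, restricted to vectors of value at least the share, minimizes the sum of squares.
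\end{proof}

Together with \eqref{eq:value}, the lemma implies that
\begin{equation}\label{eq:share}
v_i(M)/n-3kH\ \le\ \mms_i\ \le\ v_i(M)/n .
\end{equation}
It follows that every agent $i$ accepts at least a fraction $p=1/(6kH+1)$ of the bundles of \emph{any} $H$-balanced partition; compare \citet[Lemma~2.1]{FG26a}. Indeed, these bundles are worth at least $\mms_i$ on average, none is worth more than $\mms_i+6kH$, and those she rejects are worth at most $\mms_i-1$.

\begin{proof}[Proof of Lemma~\ref{lem:almost}]
Each agent $l$ independently draws a uniformly random bundle $B_l$ from her $H$-balanced maximin partition. Let $\Delta=\lceil n^{0.55}\rceil$ and $S(t)=\sum_lB_l(t)$, so that $\mathrm E[S(t)]=t$ for $t\in[0,m]$. Let $E_i$ be the union of the intervals $(t-\Delta,t+\Delta]$, where $t$ is $m$ or a breakpoint of $i$. For all $i$ and $l$, the probability that $B_l$ meets $E_i$ is at most $2d\Delta/n\le p/2$. Consider the following events.
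\begin{itemize}
\item[(a)] $|S(t')-t'|\le\Delta$ for all $t'\in[0,m]$ of the form $t$ or $t\pm\Delta$, with $t\in X$.
\item[(b)] At most $(2d+1)\Delta$ agents $i$ have $B_i\cap E_i\ne\emptyset$.
\item[(c)] For each agent $i$ and each given group, at least $pn^{0.9}/2-\Delta$ members $l$ draw a bundle $B_l$ that $i$ accepts and that is disjoint from $E_i$.
\end{itemize}
These events hold provided that each of $O(n^2)$ sums is within $\Delta$ of its mean. Each sum has independent terms confined to intervals of length $2H$. By Theorem~\ref{thm:hoeffding} and \eqref{eq:small}, each fails with probability at most $2\exp(-n^{0.09})$. So (a)--(c) hold with probability at least $1/2$, and we resample until they do.

Let each agent $l$ make one request for each item of $B_l$, and sort all the requests by item. If $S(m)<m$, append $m-S(m)\le\Delta$ dummy requests, made by distinct agents. For $r\in[m]$, give item $r$ to the agent who made the $r$-th request. This defines the allocation $A$.

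Let $t\in X$. By (a), all requests for items up to $t-\Delta$ are among the first $t$ requests. Also, every non-dummy request among the first $t$ is for an item up to $t+\Delta$. Hence
\[B_l(t-\Delta)\ \le\ A_l(t)\ \le\ B_l(t+\Delta)+1,\]
where the term $+1$ is needed only if $l$ made a dummy request. Since $\Delta\le n$, this proves (i).

If $l$ made no dummy request and $B_l\cap E_i=\emptyset$, then $A_l(t)=B_l(t)$ at $m$ and at all breakpoints of $i$. In that case $v_i(A_l)=v_i(B_l)$ by \eqref{eq:parts}. So (b) implies (ii), as $(2d+2)\Delta\le n^{0.6}$. Likewise (c) implies (iii), as $pn^{0.9}/2-2\Delta\ge n^{0.8}$.
\end{proof}

\subsection{Repairing the Remaining Bundles}

The number of items is unbounded, so there need not be two agents with similar valuations. We show that if the breakpoints are not concentrated, then there is room for trade. Let $L=(3k+2)(H+2)$.

\begin{lemma}\label{lem:dichotomy}
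We can find one of the following in polynomial time.
\begin{itemize}
\item[(I)] Two disjoint intervals $I,I'$ of $Ln$ items each, such that at least $n/2$ agents are indifferent among all items of $I\cup I'$, and a group whose members strictly prefer every item of $I$ to every item of $I'$.
\item[(II)] A union $R$ of at most $24dL$ intervals, of at most $n$ items each, such that at least $n/2$ agents have all their breakpoints in $R$.
\end{itemize}
\end{lemma}
\begin{proof}
Cut $M$ into consecutive segments of $Ln$ items, the last one possibly shorter. The \emph{weight} of a segment is the number of pairs $(i,t)$ such that $t$ is a breakpoint of $i$ in that segment. Call a segment \emph{heavy} if it is the first or the last one, or if its weight is at least $n/8$. The total weight is at most $(d-1)n$, so at most $8d$ segments are heavy. Let $R$ be the union of the heavy segments and their neighbors. If the weight outside $R$ is at most $n/2$, then (II) holds.

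Otherwise, the segments outside $R$ form at most $8d$ runs, and one run has weight at least $n/(16d)$. Let $J$ be its shortest initial part with at least this weight, and let $I$ and $I'$ be the segments just before and just after $J$. Neither of them is heavy, so both have $Ln$ items. The weight of $I\cup J\cup I'$ is less than $n/16+3n/8<n/2$, so at least $n/2$ agents have no breakpoint there. At least $n/(16d^2)\ge n^{0.9}$ agents have a breakpoint in $J$, and they form the group in (I).
\end{proof}

The next lemma is the main step in case (II). The difficulty is that a maximin bundle of one agent may contain several items that lie close to her breakpoints. Even a very similar agent may then reject it.

\begin{lemma}\label{lem:popular}
In case (II), we can find in polynomial time at most $d$ groups, a partition of $M$ into at most $2d$ intervals called \emph{cells}, and a $(3H+1)$-balanced partition $(Q_1,\dots,Q_n)$ of $M$, with the following property. If a set has the same number of items as some $Q_i$ in every cell, then it is accepted by all members of one of the groups.
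\end{lemma}
\begin{proof}
Set $\gamma=1/(d(2H+1))$, $\theta=1/(4d)$ and $q=3kH+2k+1$. Among the agents with all breakpoints in $R$, let $G$ be a largest set of agents who have the same list of distinct values $w_1>\dots>w_e$ and the same share modulo $q$. Then $|G|\ge n/(2q(2k+2)^d)$. By class $j$ of an agent we mean her class of value $w_j$. If $e=1$, the members of $G$ have identical valuations, and we take the group $G$, the single cell $M$, and their partition from Lemma~\ref{lem:balanced}. So assume that $e\ge2$.\smallskip

\noindent\emph{Step 1: Windows.} For an item $a$, we cover $R\cap[a,m]$ by disjoint intervals, called \emph{$a$-windows}. Repeatedly take the first uncovered element $\alpha$ and form the window $[\alpha,\alpha']$, where
\[\alpha'=\alpha+\big\lfloor\gamma\min\{\alpha-a+1,\,n\}\big\rfloor .\]
Until the offset $\alpha-a+1$ reaches $n$, it grows by a factor of at least $1+\gamma$ from one window to the next. Afterwards, consecutive left endpoints are more than $\gamma n$ apart. So the number of $a$-windows is at most some $K=O((\ln n+dL)/\gamma)$.\smallskip

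\noindent\emph{Step 2: Shrinking $G$.} We maintain a set of \emph{anchored} classes. An anchored class $j$ comes with an item $a_j$ that lies in class $j$ for every member of $G$. Initially, classes $1$ and $e$ are anchored, with $a_1=1$ and $a_e=m$.

A \emph{transition} is a pair $j<j'$ of consecutive anchored classes. Given a transition and an agent $l\in G$, let $x_l$ be the last item of her class $j$, and let $y_l$ be the last item of her class $j'-1$. Both lie in $R$, and $a_j\le x_l\le y_l<a_{j'}$. The interval $(x_l,y_l]$ is the union of her classes strictly between $j$ and $j'$. We apply the following rules for as long as possible.
\begin{enumerate}
\item If, for some transition, an item $g$ lies in $(x_l,y_l]$ for at least $\theta|G|$ members $l$, then replace $G$ by a largest subset of these members who put $g$ in the same class. Anchor that class at $g$.
\item If, for some transition $j<j'$, the members of $G$ do not all agree on the pair of $a_j$-windows containing $x_l$ and $y_l$, then replace $G$ by a largest subset who do.
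\end{enumerate}
Rule 1 keeps at least a $\theta/d$ fraction of $G$, and is applied at most $d$ times. Rule 2 keeps at least a $1/K^2$ fraction, and is applied at most once to each of the at most $2d+1$ transitions that ever arise. By \eqref{eq:small}, we end with $|G|\ge n^{0.99}$.

Each transition now has a single window $[\alpha,\alpha']$ that contains $x_l$ and $y_l$ for all $l\in G$. Otherwise, Rule 1 would apply to the left endpoint of the window containing the $y_l$. The valuations of the members of $G$ thus agree outside the intervals $(\alpha,\alpha']$, which contain at most $d\gamma n\le n$ items in total. By \eqref{eq:share}, their shares differ by at most $2k+3kH<q$. So all members of $G$ have the same share, say $\mms$.\smallskip

\noindent\emph{Step 3: The groups.} For each transition, mark $\lceil2\theta|G|\rceil$ members with the largest $y_l$. There are fewer than $d$ transitions, so some agent $r\in G$ is never marked. For a transition $\sigma=(j,j')$ with window $[\alpha,\alpha']$, define
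\[G_\sigma=\{l\in G:x_l\ge y_r\},\qquad U_\sigma=[a_j,\alpha],\qquad W_\sigma=(\alpha,y_r].\]
At least $2\theta|G|$ members have $y_l\ge y_r$. Since Rule 1 does not apply, fewer than $\theta|G|$ of them have $x_l<y_r$. Hence $|G_\sigma|\ge\theta|G|\ge n^{0.9}$. The sets $G_\sigma$ are our groups.

Let $W=\bigcup_\sigma W_\sigma$. Let $\hat v$ be the valuation that equals $w_j$ on $W_\sigma$, for each $\sigma=(j,j')$, and equals $v_r$ outside $W$. Then $\hat v\ge v_r$. We claim that
\begin{equation}\label{eq:dominate}
v_l(g)\ge\hat v(g)\qquad\text{for all }l\in G_\sigma\text{ and all }g\in(M\setminus W)\cup W_\sigma .
\end{equation}
Consider any transition $(j,j')$. On $[a_j,\alpha]$, both $\hat v$ and the valuations of all members of $G$ equal $w_j$. On $(y_r,a_{j'}]$, the valuation $\hat v$ equals $w_{j'}$, and every $l\in G$ has values at least $v_l(a_{j'})=w_{j'}$. These intervals, over all transitions, cover $M\setminus W$. Finally, a member of $G_\sigma$ agrees with $\hat v$ on $W_\sigma$, because $x_l\ge y_r$. This proves \eqref{eq:dominate}.\smallskip

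\noindent\emph{Step 4: The partition.} Let $P$ be an $H$-balanced maximin partition of agent $r$. All its bundles have $\hat v$-value at least $\mms$. We modify $P$ so that no bundle has two items of $W$.

Let $u_\sigma=\min\{|U_\sigma|,n\}$, so that $|W_\sigma|\le\gamma u_\sigma$. An interval of at most $n$ items contains at most $2H+1$ items of any bundle of $P$. Hence $U_\sigma$ meets at least $u_\sigma/(2H+1)=d\gamma u_\sigma$ bundles. Go through the transitions in increasing order of $u_\sigma$, and choose for each $g\in W_\sigma$ a partner in $U_\sigma$, so that all the partners lie in distinct bundles of $P$. This is possible, because at most $d\gamma u_\sigma$ partners are needed up to and including $\sigma$.

Exchange every item of $W$ with its partner, and call the result $Q$. Each bundle of $Q$ has at most one item of $W$. It still has $\hat v$-value at least $\mms$, since $\hat v$ is constant on $U_\sigma\cup W_\sigma$. The intervals $U_\sigma\cup W_\sigma$ are disjoint, so a count $B(t)$ is affected by the exchanges of at most one transition. These raise it by at most $2H+1$ and lower it by at most $1$. Thus $Q$ is $(3H+1)$-balanced.

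To obtain the cells, cut $M$ after $\alpha$ and after $y_r$, for each transition. Then $\hat v$ is constant on each cell, and each nonempty $W_\sigma$ is a cell. A set with the same cell counts as some $Q_i$ has $\hat v$-value at least $\mms$, and it lies in $(M\setminus W)\cup W_\sigma$ for some $\sigma$. By \eqref{eq:dominate}, all members of $G_\sigma$ accept it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
We distinguish the two cases of Lemma~\ref{lem:dichotomy}. In both, $X$ consists of $m$, all breakpoints, and the positions $a$ and $b$ for each of a few intervals $(a,b]$. These intervals are $I$ and $I'$ in case (I), and the cells of Lemma~\ref{lem:popular} in case (II). Let $A$ satisfy (i) and (ii).

In case (I), we use the single group given there. Every bundle of $A$ has at least $L-2(H+2)=3k(H+2)$ items in each of $I$ and $I'$. Pair each unsatisfied agent $i$ with a distinct satisfied agent $l$ who is indifferent among the items of $I\cup I'$. Exchange $3k(H+2)$ items of $A_i\cap I'$ for equally many items of $A_l\cap I$. Agent $l$ remains satisfied. For every member of the group, the value of the bundle of $i$ rises by at least $3k(H+2)$. By \eqref{eq:value} and \eqref{eq:share}, she accepts the new bundle.

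In case (II), we use the groups of Lemma~\ref{lem:popular}. Let $z_i$ be the vector of cell counts of $A_i$ minus that of $Q_i$. These integer vectors have dimension at most $2d$ and $\ell_\infty$-norm at most $8H+6$, and they sum to zero. Let
\[s=\big(4d(8H+6)+1\big)^{2d}\le n^{0.01}.\]
By Theorem~\ref{thm:steinitz}, any zero-sum family of these vectors can be ordered so that its partial sums take at most $s$ values. If the family has more than $s$ members, then two of its first $s+1$ partial sums coincide. So it has a nonempty zero-sum subfamily of size at most $s$. Removing such subfamilies repeatedly, we split $N$ into blocks of size at most $s$, on each of which the $z_i$ sum to zero.

For each block $Z$ that contains an unsatisfied agent, redistribute $\bigcup_{i\in Z}A_i$ so that every $i\in Z$ gets a bundle with the cell counts of $Q_i$. Each new bundle is accepted by one of the groups, and at most $sn^{0.6}\le n^{0.7}$ bundles change.
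\end{proof}

\section{Two Negative Results}
\label{sec:negative}

Both constructions follow a template that goes back to \citet{PW14}. Every good has a \emph{price} $p(g)$, common to all agents, and a small \emph{deficit} that depends on the type of the agent. Its value is a multiple of the price minus the deficit. The prices restrict the partitions that can be used, and the deficits rule out those that remain.

\subsection{The Number of Agents}

The construction below is that of \citet{FG26b}, with their branching factor $2$ replaced by an arbitrary $b$.

\begin{theorem}\label{thm:lower}
For all integers $b\ge2$ and $\ell\ge1$, there is an instance with more than $b^\ell$ agents and no MMS allocation, in which each agent uses at most $4\ell+5$ distinct values from $\{0,\dots,2\ell(b+2)^5\}$.
\end{theorem}

Given $d\ge9$ and $k\ge512d$, take $\ell=\lfloor(d-5)/4\rfloor$ and $b=\lfloor(2k/d)^{1/5}\rfloor-2$. This gives a counterexample with $(k/d)^{\Omega(d)}$ agents, each using at most $d$ values from $\{0,\dots,k\}$. So Theorem~\ref{thm:integer} is optimal up to the constant $C$ when $k$ is large and $9\le d\le k^{0.9}$.

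\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are \emph{main} goods, each with a level and a size, and \emph{fillers}, each with a demand. A \emph{team} of color $0$ consists of $b+1$ main goods of size $1$. A team of color $1$ consists of $b$ main goods of size $0$ and one of size $b+1$. Accordingly, a main good has color $0$ if its size is $1$, and color $1$ otherwise. Colors are taken modulo $2$. Each level $j\in\{0,\dots,\ell\}$ consists of $b^j$ teams of each color. The fillers are as follows:
\begin{itemize}
\item one \emph{top} filler, with demand $0$;
\item for each $j\in\{0,\dots,\ell-1\}$, $(b+1)b^j$ fillers of \emph{stage} $j$, with demand $(b+1)j+b$;
\item $b^\ell$ \emph{bottom} fillers, with demand $(b+1)\ell$.
\end{itemize}
The number of teams and the number of fillers both equal $n=2\sum_{j=0}^{\ell}b^j$.

Let $a=b+2$ and $D=(b+1)\ell+1$. A main good of size $s$ and level $j$ has price $1+as+a^3j$. A filler with demand $\lambda$ has price $a^3(D-\lambda)$. Set $\Lambda=(b+1)+a(b+1)+a^3D\le2\ell a^4$.

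There are $n/2$ agents of each type $c\in\{0,1\}$. For type $c$, a main good at level $j$ has deficit $0$ if its color is $c+j$, and deficit $1$ otherwise. For both types, the top, stage and bottom fillers have deficits $b+1$, $b$ and $0$, respectively. The value of a good is $a$ times its price minus its deficit. These values satisfy the stated bounds.

We define a partition $P_c$, naming each bundle after its filler. The top bundle gets the team of color $c$ at level $0$. Suppose that the goods left at level $j<\ell$ are exactly those of color $c+j+1$. Put one of them into each bundle of stage $j$, and complete it to a team using $b$ goods of level $j+1$. This uses exactly the goods of color $c+j+1$ at level $j+1$. Finally, the $b^\ell$ teams left at level $\ell$ go to the bottom bundles. Every bundle of $P_c$ has price $\Lambda$, and has deficit $b+1$ for type $c$. Hence $p(M)=n\Lambda$, and all shares are at least $a\Lambda-(b+1)$.

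Suppose that there is an MMS allocation. Every bundle has price at least $\Lambda$, and therefore exactly $\Lambda$. Reducing modulo $a$, each bundle has at least $b+1$ main goods, and so exactly $b+1$. Reducing modulo $a^3$, their sizes add up to $b+1$, so they form a team. Their levels add up to less than $D$. So each bundle has at least one filler, hence exactly one, and the levels add up to its demand.

The top bundle thus contains a team of level $0$, say of color $c$. Suppose inductively that the top bundle and the stages before $j<\ell$ use exactly the levels below $j$ and the goods of color $c+j$ at level $j$. A bundle of stage $j$ has demand less than $(b+1)(j+1)$, so it needs one of the $(b+1)b^j$ remaining goods of level $j$. Hence each such bundle has exactly one. Its other $b$ main goods must then have level $j+1$ and the same color $c+j+1$. This exhausts that color at level $j+1$ and completes the induction.

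For type $1-c$, the top bundle therefore has deficit $2(b+1)$, and each stage bundle has deficit $2b>b+1$. So the $n/2>b^\ell$ agents of this type must all receive bottom bundles, which is impossible.
\end{proof}

\subsection{Additive Approximation}

Let $v_{\max}=\max_{i,g}v_i(g)$. If an additive error of $o(v_{\max})$ were achievable for real values as $n$ grows, then exact existence for values in $\{0,\dots,k\}$ and large $n$ would follow at once. The next theorem shows that this is not the case.

\begin{theorem}\label{thm:additive}
For every $n\ge30$, there is an instance with $n$ agents of three types and at most ten types of goods, in which every allocation gives some agent $i$ a value of at most $\mms_i-10^{-6}\,v_{\max}$.
\end{theorem}

The idea is that one bundle reaches the share only by collecting a tiny gain from each of linearly many goods, and that agents of other types cannot do without a constant fraction of these goods.

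\begin{proof}
Let $(q_0,q_1,q_2,q_3)=(2,3,5,7)$. Identify $\mathbb Z_{210}$ with $\mathbb Z_{q_0}\times\dots\times\mathbb Z_{q_3}$, with unit vectors $e_0,\dots,e_3$, and let $\rho=e_1+e_2+e_3$. Each good has a label in this group, and its price is the representative of the label in $[210]$. There are at most $\lceil n/3\rceil$ agents of each type $t\in\{1,2,3\}$. Set
\[h=\Big\lfloor\frac{n-1}{2}\Big\rfloor,\qquad\eta=\frac1{24h},\qquad\beta_t=\eta h\sum_{s\in\{1,2,3\}\setminus\{t\}}q_s\ \le\ \frac12 .\]
The goods are as follows, where $s$ ranges over $\{1,2,3\}$.
\begin{center}
\begin{tabular}{@{}llll@{}}\toprule
Good & Copies & Label & Deficit for type $t$\\\midrule
hub & $h$ & $\rho+e_0$ & $3$\\
$x_s$ & $h$ & $e_0+e_s$ & $1$ if $s=t$, and $2$ otherwise\\
$y_s$ & $q_sh$ & $-e_s$ & $0$ if $s=t$, and $-\eta$ otherwise\\
$z$ & $1$ & $\rho$ & $4+\beta_t$\\
spare & $n-1-2h\in\{0,1\}$ & $\rho$ & $0$\\
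filler & see below & $0$ & $0$\\\bottomrule
\end{tabular}
\end{center}
The value of a good is six times its price minus its deficit. All values are positive, and $v_{\max}\le1261$.

An agent of type $t$ can partition the goods other than fillers into $n$ bundles as follows. Let $s,s'$ be the other two types. She forms $h$ bundles $\{\text{hub},x_t,y_t\}$, and $h$ bundles consisting of $x_s$, $x_{s'}$ and $q_t-1$ copies of $y_t$. One more bundle consists of $z$ and all copies of $y_s$ and $y_{s'}$. The spare good, if present, is a bundle by itself. Each of these bundles has total label $\rho$ and deficit at most $4$.

Fix an integer $\Lambda\equiv\rho\pmod{210}$ that exceeds the total price of these goods. Choose the number of fillers so that $p(M)=n\Lambda$. Each of the three partitions can then be completed with fillers so that all bundles have price $\Lambda$. Hence all shares are at least $6\Lambda-4$.

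Suppose that some allocation gives every agent more than $6\Lambda-4-\frac1{120}$. The negative deficits for any one type add up to at least $-\frac12$. So every bundle has price at least $\Lambda$, and therefore exactly $\Lambda$. In particular, every bundle has label $\rho$, and its deficit for its owner is less than $4+\frac1{120}$.

Consider a bundle that contains a hub and belongs to an agent of type $s$. By the bound on its deficit, it contains neither a second hub nor $z$. For the same reason it contains at most one copy of $x_1,x_2,x_3$ in total, and this can only be a copy of $x_s$. Coordinate $0$ of its label shows that $x_s$ is indeed present. Without any copy of $y_s$, coordinate $s$ of its label would be $2$, or $3$ if it contains the spare good. Neither is $1$ modulo $q_s\ge3$. So the bundle contains a copy of $y_s$.

Now let $t$ be the type of the owner of $z$. Since $n\ge30$, at least $h-\lceil n/3\rceil\ge h/5$ hubs belong to distinct agents of other types. Each of these agents holds a good whose deficit for type $t$ is $-\eta$. So the deficit of the bundle containing $z$ is at least
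\[(4+\beta_t)-\Big(\beta_t-\frac{\eta h}{5}\Big)=4+\frac1{120},\]
a contradiction. Thus some agent always falls short of her share by at least $\frac1{120}\ge10^{-6}\,v_{\max}$.
\end{proof}

\section{Conclusions}

Each of the two features of the set $\{0,1,2\}$ guarantees exact maximin shares on its own: divisibility does so for goods and any number of agents, and coarseness does so for items of any sign and sufficiently many agents.

The main quantitative question left open concerns the full range $\{0,\dots,k\}$. Corollary~\ref{cor:scale} reaches $k=\Omega(\log n/\log\log n)$, while counterexamples exist for $k=O(\log n)$ \citep{FG26b}. Theorem~\ref{thm:lower} suggests that the base of the exponential in Theorem~\ref{thm:integer} should be of order $k/d$, which would close this gap. We have made no attempt to optimize $C$, and the theorem does not apply to populations of practical size. It would also be interesting to find the best constant in the additive error for large $n$, and to determine which valuations beyond the flush ones admit a bidding strategy that secures the maximin share in Algorithm~\ref{alg:wait}.

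\end{document}
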